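\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\cork}{corank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{\textsc{Singularity and rank of the Hadamard product of sample covariance matrices at the interpolation threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

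\begin{document}
\maketitle

\begin{abstract}
Let $X\in\R^{n\times d}$ and $Y\in\R^{n\times p}$ be independent matrices with i.i.d.\ entries, with $d\asymp p$. We find the exact asymptotics of the probability that $\frac1dXX^\top\odot\frac1pYY^\top$ is singular for all $n\leqslant dp$, including the threshold $n=dp$. It is $1+o(1)$ times the probability that a row vanishes or two rows are proportional. For random signs and $n=dp$ this is $(2+o(1))n^22^{-d-p}$. We prove the corresponding statement for every fixed corank and every fixed number $k\geqslant2$ of independent factors. The entry laws are fixed and nonconstant, each has an atom, and their atoms lie in a finitely generated ring. This includes finitely supported laws and integer-valued laws, and no moment is required.
\end{abstract}

\section{Introduction and main results}

One of the oldest questions on discrete random matrices asks how often they are singular, and why. For an $n\times n$ matrix of independent signs, Koml\'os \cite{Kom} showed that the singularity probability tends to zero, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} that it is exponentially small. After the improvements of \cite{TV,BVW}, Tikhomirov \cite{Tik} obtained the rate $(\frac12+o(1))^n$. The conjecture behind these works is that singularity is caused, to first order, by a vanishing row or column or by two proportional rows or columns. Jain, Sah and Sawhney \cite{JSS} proved it for finitely supported laws which are not uniform on their support. Hu, Song and Wu \cite{HSW} recently obtained the asymptotics $(2+o(1))n^22^{-n}$ for signs, also announced in \cite{Irm}. The exponential rate for a fixed corank of a Bernoulli matrix is given in \cite{JSS2}.

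In machine learning, the invertibility of a kernel matrix decides whether arbitrary labels can be interpolated. The Neural Tangent Kernel of a two-layer network, with $n$ samples in dimension $d$ and $p$ hidden units, contains the entrywise product of two Gram matrices of ranks at most $d$ and $p$. Montanari and Zhong \cite{MZ} proved its invertibility when $dp$ exceeds $n$ by a polylogarithmic factor. Abou Assaly and Benigni \cite{AB} studied the model with independent factors
\begin{equation}\label{eq:two}
\frac1dXX^\top\odot\frac1pYY^\top,\qquad X\in\R^{n\times d},\quad Y\in\R^{n\times p},
\end{equation}
and proved that its eigenvalue distribution converges to the Marchenko--Pastur law of shape $\gamma$ when $n/(dp)\to\gamma$; see also \cite{AHH,BZ}. This law has an atom at zero exactly when $\gamma>1$, and the matrix is always singular for $n>dp$. The limiting law cannot detect a kernel of dimension $o(n)$, so it does not tell us whether the matrix is invertible up to $n=dp$.

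The difficulty is that \eqref{eq:two} is the Gram matrix of $n$ tensors, each of which has $dp$ coordinates but depends on only $d+p$ random variables. Such tensors are known to be well conditioned when their number stays below the dimension by a suitable factor \cite{Rud,Ver}, and uniform ones over finite fields are studied in \cite{Ran}. At the exact threshold, the closest work is that of Luh \cite{Luh}. Answering a question of Baldi and Vershynin \cite{BV}, he proved that random Boolean tensor powers of fixed order are independent up to the full dimension with probability tending to one. Here we determine the probability of failure, for independent factors and general entries. We consider
\begin{equation}\label{eq:M}
M=\frac1{d_1}X_1X_1^\top\odot\dots\odot\frac1{d_k}X_kX_k^\top,
\end{equation}
where the $X_j\in\R^{n\times d_j}$ are independent and the entries of $X_j$ are i.i.d.\ copies of a variable $\xi_j$. Our assumption on the entries is as follows.

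\begin{ass}\label{ass1}
The laws of $\xi_1,\dots,\xi_k$ do not depend on the dimensions, and
\begin{itemize}
\item each $\xi_j$ is nonconstant and has at least one atom;
\item all the atoms lie in a finitely generated subring of $\R$.
\end{itemize}
\end{ass}

The second condition holds for laws with finitely many atoms, whatever their continuous part. It also holds for integer-valued laws and their affine images. We do not know whether it can be removed. The dimensions of the factors are comparable, as in \cite{AB}.

\begin{ass}\label{ass2}
The integer $k\geqslant2$ and $\alpha>0$ are fixed, $D=d_1+\dots+d_k\to\infty$, and $d_j\geqslant\alpha D$ for all $j$.
\end{ass}

Set $N=d_1\cdots d_k$, let $x_i^{(j)}$ be the $i$th row of $X_j$, and let
\[
v_i=x_i^{(1)}\otimes\dots\otimes x_i^{(k)}\in\R^N.
\]
Then $M_{ii'}=\ip{v_i}{v_{i'}}/N$, so $\ker M$ is the space of linear relations among the $v_i$. We define the \emph{defect} of a family of vectors as its size minus the number of distinct lines spanned by its nonzero members, and write $\df M=\df(v_1,\dots,v_n)$. It counts the relations caused by zero or proportional rows, and $\dim\ker M\geqslant\df M$. We also set
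\[
\zeta=\P(v_1=0),\qquad \kappa=\P(v_1,v_2\text{ are nonzero and proportional}).
\]
We call the model \emph{critical} if every $\xi_j$ is uniform on a finite set not containing $0$.

\begin{thm}\label{thm1}
Under Assumptions \ref{ass1} and \ref{ass2}, fix $r\geqslant1$. There is $c>0$ such that for large $D$ and all $2r\leqslant n\leqslant N$,
\begin{equation}\label{eq:main}
\P(\df M\geqslant r)\leqslant\P(\dim\ker M\geqslant r)\leqslant(1+\varepsilon_D)\,\P(\df M\geqslant r).
\end{equation}
Here $\varepsilon_D=o(D/N^2)$ if the model is critical, $r=1$ and $n=N$, and $\varepsilon_D=e^{-cD}$ in all other cases. In particular, uniformly in $2\leqslant n\leqslant N$,
\begin{equation}\label{eq:sing}
\P(\det M=0)=(1+o(1))\left(n\zeta+\binom n2\kappa\right).
\end{equation}
\end{thm}

For example, take uniform signs in \eqref{eq:two} and $n=dp$. The rows are then uniform over $2^{d+p-2}$ directions, and the birthday problem gives
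\[
\P(\det M=0)=\big(2n(n-1)+o(d)\big)2^{-d-p},\qquad
\P(\dim\ker M\geqslant r)\sim\frac{(2n^22^{-d-p})^r}{r!}.
\]
For entries equal to $1$ with probability $a\in(0,1)$ and to $0$ otherwise, with $p=d$ and $n=d^2$, we get
\[
\P(\det M=0)\sim2n(1-a)^d+\tbinom n2\big(a^2+(1-a)^2\big)^{2d}.
\]

Our second result shows that a long dependency costs at least the Shannon entropy of a whole sample. A \emph{circuit} is a minimal linearly dependent family. We denote by $H(\xi)$ the Shannon entropy of $\xi$, with $H(\xi)=\infty$ if its law is not purely atomic.

\begin{thm}\label{thm2}
Under Assumptions \ref{ass1} and \ref{ass2}, fix real numbers $h_j<H(\xi_j)$. There is an integer $s$ such that for large $D$,
\[
\P(v_1,\dots,v_N\text{ contain a circuit of size greater than }s)\leqslant e^{-h_1d_1-\dots-h_kd_k}.
\]
\end{thm}

\section{Proof of the main results}

Dependencies of bounded size are treated in Proposition \ref{prop:short}. For the others, we move the model to the $\ell$-adic integers in Proposition \ref{prop:adic}. The main step is Proposition \ref{prop:equi}: for a vector $U$ orthogonal to the rows, each successive $\ell$-adic digit of $\ip Uv$ vanishes for almost exactly a fraction $1/\ell$ of the remaining samples $v$, until nearly all their entropy is used. This bounds the mass of the span of the rows in Proposition \ref{prop:span}, which is enough for noncritical models. Critical models need a count of relations, in Proposition \ref{prop:rect}, and the Szemer\'edi--Trotter theorem, in Proposition \ref{prop:square}.

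Classifying normal vectors by the first scale at which they misbehave, and then counting them as if they were random, is Tikhomirov's inversion of randomness \cite{Tik}. A Fourier version of it is the main tool of \cite{HSW}. The gap between Shannon entropy and collision entropy is used as in \cite{JSS}. Counting kernel vectors over finite rings is standard for integer matrices, see \cite{NW}.

Throughout, $D$ is large, and $c,C>0$ may depend on the laws, on $k$ and $\alpha$, and on parameters declared fixed. We always sample $N$ vectors $v_1,\dots,v_N$, which we call rows, and $v$ denotes a further copy. The corank of a family is its size minus its rank. It exceeds the defect exactly when the family contains a circuit of size at least $3$. Let $P_0=1$ and, for $r\geqslant1$,
\[
P_r=\P\big(\df(v_1,\dots,v_{2r})\geqslant r\big),\qquad
b_{j,r}=\sum_x\P(\xi_j=x)^{r+1},\qquad\beta_r=\prod_{j=1}^kb_{j,r}^{d_j}.
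\]
The defect is monotone and superadditive, and $\beta_r$ is the probability that $r+1$ samples coincide. Hence
\begin{equation}\label{eq:Pr}
P_rP_{r'}\leqslant P_{r+r'},\qquad P_r\geqslant\max(\zeta^r,\beta_r)\geqslant e^{-CD},\qquad
\P(\df M\geqslant r)\geqslant P_r\quad(n\geqslant2r).
\end{equation}

\begin{prop}\label{prop:short}
Let the $\xi_j$ be nonconstant variables with values in $\R$, $\Q_\ell$ or $\F_\ell$, each with an atom. For fixed $s,r\geqslant1$, the family $B=(v_1,\dots,v_s)$ satisfies
\[
\P(\cork B=r)\leqslant D^CP_r,\qquad\P(\cork B=r>\df B)\leqslant e^{-cD}P_r.
\]
\end{prop}

\begin{proof}
A zero row has probability $\zeta$ and adds one to both the corank and the defect. A row which occurs in no relation adds nothing to either. By \eqref{eq:Pr} and a union bound, it is enough to prove both estimates with $\beta_r$ in place of $P_r$, on the event that every row is nonzero and occurs in a relation.

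Let $\mathcal K$ be the space of relations among the $v_i$, and $\mathcal K_j$ the space of relations among the $x^{(j)}_i$. In this paragraph we extend scalars to an infinite field, which does not change ranks. Write $v_i=x_i^{(j)}\otimes y_i$, and let $G_f=\operatorname{diag}(f(y_i))$ for a linear form $f$. Then $G_f\mathcal K\subset\mathcal K_j$. Choosing $f$ with $G_f$ invertible, we see that $\dim\mathcal K_j\geqslant r$ and that every $x_i^{(j)}$ occurs in a relation. Suppose that $\dim\mathcal K_j=r$. Then $G_f^{-1}G_g$ preserves $\mathcal K$ for every $g$, and therefore multiplies the relation of any circuit by a scalar. So $g(y_i)/f(y_i)$ is constant on each circuit, for every $g$, and the $y_i$ of a circuit are proportional. If this holds for both $j=1$ and $j=2$, all circuits have size two. Thus
\begin{equation}\label{eq:extra}
\df B<r\quad\Longrightarrow\quad\dim\mathcal K_j\geqslant r+1\text{ for some }j.
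\end{equation}

Fix $j$, let $\rho=\dim\mathcal K_j$, and let $W=\mathcal K_j^\perp$ be the column space of the first $s$ rows of $X_j$. No coordinate vanishes identically on $W$, and each coordinate is a function of the others on $W$. We claim that for any deterministic $W$ of codimension $\rho$ with these two properties, a vector $\vec\xi$ of $s$ independent copies of $\xi_j$ satisfies
\begin{equation}\label{eq:holder}
\P(\vec\xi\in W)\leqslant b_{j,\rho}.
\end{equation}
We use H\"older's inequality as in \cite{Fin}. Let $\nu(x)=\P(\xi_j=x)$. By the second property, the probability equals $\sum_{w\in W}\prod_i\nu(w_i)$. By the first, we can cover $\{1,\dots,s\}$ by sets $B_0,\dots,B_\rho$ of $s-\rho$ coordinates, each of which parametrizes $W$: choose $B_0$, and then one set containing each index outside $B_0$. Suppose that $i$ lies in $n_i$ of them, and put $\gamma_i=(\rho+1)/n_i\in[1,\rho+1]$. Then
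\[
\sum_{w\in W}\prod_{t=0}^\rho\prod_{i\in B_t}\nu(w_i)^{1/n_i}
\leqslant\prod_{i=1}^s\Big(\sum_x\nu(x)^{\gamma_i}\Big)^{1/\gamma_i}
\leqslant\prod_{i=1}^sb_{j,\rho}^{(1-1/\gamma_i)/\rho}=b_{j,\rho}.
\]
The second inequality is Jensen's, and the equality uses $\sum_i1/\gamma_i=s-\rho$. This proves \eqref{eq:holder}.

Now choose $s-\rho$ columns which span $W$ and condition on them. All other columns must fall in $W$, so the event we described for $X_j$ has probability at most $D^sb_{j,\rho}^{d_j-s}$. Moreover $b_{j,\rho+1}\leqslant b_{j,\rho}\max_x\nu(x)$ and $\max_x\nu(x)<1$. Both estimates follow from the independence of the $X_j$ and \eqref{eq:extra}.
\end{proof}

We next change the ground field, using the following theorem of Cassels \cite{Cas}. If $\mathbb K$ is a finitely generated extension of $\Q$ and $\mathcal C\subset\mathbb K\setminus\{0\}$ is finite, then for infinitely many primes $\ell$ there is an embedding $\mathbb K\to\Q_\ell$ which sends every element of $\mathcal C$ to a unit of $\Z_\ell$.

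\begin{prop}\label{prop:adic}
Under Assumption \ref{ass1}, fix $0<h_j<H(\xi_j)$. There are a prime $\ell$ and nonconstant $\Z_\ell$-valued variables $\tilde\xi_j$, each with an atom and not depending on the dimensions, such that:
\begin{enumerate}
\item[(i)] the joint law of the ranks of all subfamilies of rows is unchanged when the $\xi_j$ are replaced by the $\tilde\xi_j$ and $\R$ by $\Q_\ell$;
\item[(ii)] $H(\tilde\xi_j\bmod\ell)>h_j$ for all $j$;
\item[(iii)] if the model is critical, the $\tilde\xi_j$ are the images of the $\xi_j$ under a field embedding, the values of each are units distinct modulo $\ell$, and two rows are proportional modulo $\ell$ only if they are proportional.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\mathbb K$ be the fraction field of the ring in Assumption \ref{ass1}. Let $F_j$ be a finite set of atoms of $\xi_j$, equal to the support in the critical case. We put in $\mathcal C$ the nonzero elements among the generators of the ring and the numbers $x$, $x-y$ and $xy-x'y'$ with $x,y,x',y'\in F_j$. Cassels' embedding $\iota$ then maps all atoms into $\Z_\ell$, and (iii) holds. We replace an entry equal to an atom $x$ by $\iota(x)$, and every other entry by an independent Haar-distributed element of $\Z_\ell$.

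Condition on the positions and values of the atomic entries. Each minor of the matrix with rows $v_i$ is a polynomial over $\mathbb K$ in the other entries. In both models these entries are independent and have no atoms, so almost surely the minor vanishes if and only if the polynomial is zero. This gives (i).

If $\xi_j$ has a nonatomic part of mass $w>0$, then $H(\tilde\xi_j\bmod\ell)\geqslant w\log\ell$ by concavity. Otherwise, since the elements of $F_j$ remain distinct modulo $\ell$,
\[
H(\tilde\xi_j\bmod\ell)\geqslant-\sum_{x\in F_j}\P(\xi_j=x)\log\big(\P(\xi_j=x)+\P(\xi_j\notin F_j)\big).
\]
By Fatou's lemma this exceeds $h_j$ when $F_j$ is large enough. We obtain (ii) by choosing first the $F_j$ and then $\ell$.
\end{proof}

From now on we work in this model and drop the tildes. We set
\[
\HH=\sum_{j=1}^kd_jH(\xi_j\bmod\ell)\asymp D.
\]
By (ii), there is $c_*>0$ such that no $\xi_j$ takes a residue modulo $\ell$ with probability more than $1-c_*$. The same is true of the difference of two independent copies of $\xi_j$. A vector is \emph{primitive} if it is nonzero modulo $\ell$. The following lemma is a tensor form of Odlyzko's bound \cite{Odl}; a similar echelon argument appears in \cite{ADM}.

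\begin{lem}\label{lem:odl}
Let $u_j\in\F_\ell^{l_j}$ for $1\leqslant j\leqslant t$, where $l\leqslant l_j\leqslant D$. Suppose that all their coordinates are independent and take no value with probability more than $1-c_*$. Then $u_1\otimes\dots\otimes u_t$ lies in a given subspace of codimension at least $\varepsilon l_1\cdots l_t$ with probability at most $(2D)^t\exp(-c_*2^{-t}\varepsilon l)$.
\end{lem}

\begin{proof}
For $t=1$, put the equations of the subspace in echelon form and reveal the coordinates in order. For $t\geqslant2$, write each form vanishing on the subspace as $\sum_au_{1,a}g_a(u_2\otimes\dots\otimes u_t)$. Let $\mathcal G_a$ be the space of coefficients $g_a$ of those forms for which $g_{a'}=0$ for all $a'>a$. The dimensions of the $\mathcal G_a$ add up to the codimension. Hence at least $\varepsilon l_1/2$ of them have dimension at least $\varepsilon l_2\cdots l_t/2$. By induction, outside an event of probability $D(2D)^{t-1}\exp(-c_*2^{-t}\varepsilon l)$, each of these spaces contains a form which is nonzero at $u_2\otimes\dots\otimes u_t$. Then $u_1$ must satisfy at least $\varepsilon l_1/2$ independent equations, and we apply the case $t=1$.
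\end{proof}

For a power $Q$ of $\ell$ and $W\in(\Z/Q)^N$, write $e_Q(y)=e^{2\pi\mathrm iy/Q}$ and $\varphi_Q(W)=\E\,e_Q(\ip Wv)$. We need to know that very few of these Fourier coefficients are large. See \cite{BHL} for related bounds on the bias of polynomials over $\F_2$.

\begin{prop}\label{prop:bias}
Fix a power $Q$ of $\ell$ and $\varepsilon>0$. There is $\eta>0$ such that at most $e^{\varepsilon N}$ vectors $W\in(\Z/Q)^N$ satisfy $|\varphi_Q(W)|\geqslant e^{-\eta D}$. Consequently, for any units $a_1,\dots,a_m$ of $\Z/Q$,
\begin{equation}\label{eq:sum}
\P\Big(\sum_{i=1}^ma_iv_i\equiv0\bmod Q\Big)\leqslant Q^{-N}e^{\varepsilon N}+e^{-\eta Dm}.
\end{equation}
\end{prop}

\begin{proof}
Let $L$ be a large fixed integer. Split the index set of each of the factors $2,\dots,k$ into $L$ intervals of nearly equal length. For a box $J=J_2\times\dots\times J_k$ of such intervals, let $W_J$ be the corresponding $d_1\times|J|$ block of $W$. Let $u_1$ be the difference of two independent copies of $x^{(1)}$. For $j\geqslant2$, let $u_j$ be the difference of two independent copies of $x^{(j)}$ restricted to $J_j$, and put $u=u_2\otimes\dots\otimes u_k$.

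Condition on the coordinates of the factors $2,\dots,k$ outside the $J_j$, and apply the Cauchy--Schwarz inequality once in each of the $k$ remaining blocks of variables. The resulting $k$-fold difference removes every term of $\ip Wv$ which does not involve all $k$ blocks. Therefore
\[
|\varphi_Q(W)|^{2^k}\leqslant\E\,e_Q(\ip{u_1}{W_Ju})\leqslant\E\exp\big(-c|\supp(W_Ju)|\big).
\]
In the last step we averaged over $u_1$ and used $|\E\,e_Q(y\xi_1)|^2\leqslant e^{-c}$ for $y\neq0$ in $\Z/Q$. This holds, with $c$ independent of $L$, because two copies of $\xi_1$ differ by a unit with positive probability.

Suppose that $|\varphi_Q(W)|\geqslant e^{-\eta D}$, with $\eta$ small in terms of $L$. Then the event $|\supp(W_Ju)|\leqslant d_1/L$ has probability at least $\frac12e^{-2^k\eta D}$. By Lemma \ref{lem:odl}, again for small $\eta$, the tensors $u$ in this event span modulo $\ell$ a subspace of codimension at most $|J|/L$. Choose a basis among them and complete it with at most $|J|/L$ coordinate vectors. We get a basis of $(\Z/Q)^{|J|}$ made of pure tensors, and $W_J$ is determined by this basis and its image.

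There are at most $Q^{2D/L}$ choices for each basis vector. There are at most $(eLQ)^{d_1/L}$ choices for each sparse image, and $Q^{d_1}$ for the image of each added coordinate vector. So $W_J$ has at most $\exp(Cd_1|J|\log(LQ)/L)$ possible values, with $C$ depending only on $\alpha$. The product over the boxes is $\exp(CN\log(LQ)/L)$, which is at most $e^{\varepsilon N}$ for large $L$.

Finally, by Fourier inversion and H\"older's inequality, the left side of \eqref{eq:sum} is
\[
Q^{-N}\sum_W\prod_{i=1}^m\varphi_Q(a_iW)\leqslant Q^{-N}\sum_W|\varphi_Q(W)|^m.\qedhere
\]
\end{proof}

We now set up the main step. Fix $\delta>0$ small enough that $8\delta D\leqslant\HH$, and then $0<\theta\leqslant\alpha/2$ with $k\theta\log\ell\leqslant\delta/2$. We call the first $\lfloor\theta D\rfloor$ coordinates of each factor \emph{inner}, and the others \emph{outer}. The outer coordinates will supply entropy, and the inner ones will supply cancellation. A sample $(x^{(1)},\dots,x^{(k)})$, or its row, is \emph{typical} if
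\begin{itemize}
\item the outer part of each factor is nonzero modulo $\ell$, and
\item the observed pattern of outer coordinates modulo $\ell$ has probability at most $e^{-\HH+\delta D}$.
\end{itemize}
Minus the logarithm of this probability is a sum of bounded independent variables, with mean at least $\HH-\delta D/2$. By Hoeffding's inequality, a sample is atypical with probability at most $e^{-c_0D}$ for some $c_0>0$. In a critical model every sample is typical.

Let $\mu$ be the law of a sample conditioned to be typical. Under $\mu$, the inner coordinates keep their original law and are independent of the outer ones. A nonzero pure tensor determines its factors up to scalars, so for every $w\in\F_\ell^N$,
\begin{equation}\label{eq:atom}
\mu(v\equiv w\bmod\ell\mid\text{inner coordinates})\leqslant2\ell^ke^{-\HH+\delta D}.
\end{equation}
All moduli below are powers of $\ell$. Let $q_*$ be the largest one with $q_*\leqslant e^{\HH-2\delta D}$. For a vector $U$ defined modulo $q$, set
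\[
R_q(U)=q\,\mu\big(\ip Uv\equiv0\bmod q\big),\qquad\Delta_q(U)=R_q(U)-R_{q/\ell}(U).
\]
Then $R_1=1$ and $R_q\leqslant\ell R_{q/\ell}$. Also $\Delta_q(U)=\E_\mu\,\chi_q(\ip Uv)$, where
\begin{equation}\label{eq:chi}
\chi_q(y)=\sum_{a\in(\Z/q)^\times}e_q(ay)=q\1_{q\mid y}-\frac q\ell\1_{(q/\ell)\mid y}.
\end{equation}
Given $\sigma>0$, we say that $U$ is \emph{regular modulo $q$} if $|\Delta_{q'}(U)|\leqslant e^{-\sigma D}$ for all $\ell\leqslant q'\leqslant q$. There are $O(D)$ moduli up to $q_*$, so for $q\leqslant q_*$ regularity implies
\begin{equation}\label{eq:reg}
R_q(U)\leqslant1+CDe^{-\sigma D}\leqslant2^{1/N}.
\end{equation}

\begin{prop}\label{prop:equi}
There is $\sigma>0$ such that the following holds for every fixed $t\geqslant0$ and $A>0$. If $v_1,\dots,v_{N-t}$ are independent with law $\mu$, then with probability at least $1-e^{-AD}$, for every $\ell\leqslant q\leqslant q_*$, every primitive $U\in(\Z/q)^N$ orthogonal to these rows modulo $q$ is regular modulo $q$.
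\end{prop}

\begin{proof}
We first choose the constants. Let $v^\circ$ be the tensor product of the inner parts of a sample. It is a subvector of $v$, of dimension $N^\circ=\lfloor\theta D\rfloor^k\geqslant cN$. Fix a power $Q$ of $\ell$ such that $(e/Q)^{N^\circ}\leqslant\ell^{-6N}$. Apply \eqref{eq:sum} to $v^\circ$ with $\varepsilon=1$. We find an even integer $m\leqslant CN/D$ such that, for all units $a_i$,
\begin{equation}\label{eq:inner}
\P\Big(\sum_{i=1}^ma_iv_i^\circ\equiv0\bmod Q\Big)\leqslant2\ell^{-6N}.
\end{equation}
Take $\sigma<c_0$ small enough that $e^{\sigma Dm}\leqslant\ell^N$. It will be decreased once more in Step 1, independently of $t$ and $A$.

Let $\mathcal E_q$ be the set of primitive $U\in(\Z/q)^N$ which are regular modulo $q/\ell$ but not modulo $q$. If the conclusion fails, then for some $q\leqslant q_*$ an element of $\mathcal E_q$ is orthogonal to the rows modulo $q$. A given $U$ has this property with probability $(R_q(U)/q)^{N-t}$.

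\emph{Step 1: moduli $q\leqslant Q$.} A nonzero multilinear form modulo $\ell$ is nonzero at an unconditioned sample with probability at least $c_*^k$. Hence $R_q(U)/q\leqslant1-c_*^k/2$ for primitive $U$. If $U\in\mathcal E_q$, then by \eqref{eq:chi} some unit $a$ satisfies
\[
|\varphi_q(aU)|\geqslant e^{-\sigma D}/Q-2e^{-c_0D}\geqslant e^{-2\sigma D}.
\]
For $\sigma$ small enough, Proposition \ref{prop:bias} gives $|\mathcal E_q|\leqslant Q\exp(c_*^kN/4)$. These moduli thus contribute at most $e^{-cN}$ to the probability of failure.

We write the remaining moduli as $qQ$, with $q\geqslant\ell$. For $U_0\in(\Z/q)^N$ and a possible value $z$ of the inner coordinates modulo $Q$, let
\[
Y_z(U_0)=q\,\mu\big(\ip{U_0}v\equiv0\bmod q\mid z\big).
\]
We call $U_0$ \emph{spread} if $Y_z(U_0)\leqslant D$ for all $z$.

\emph{Step 2: vectors which are not spread.} Let $U_0$ be uniform, let $g=\lfloor\delta D/(2\log\ell)\rfloor$, and let $w_1,\dots,w_g$ be independent rows with law $\mu(\,\cdot\mid z)$. By orthogonality of characters,
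\[
\E\,Y_z(U_0)^g=\E\,\#\Big\{a\in(\Z/q)^g:\sum_ia_iw_i\equiv0\bmod q\Big\}\leqslant\E\,q^{\rho},
\]
where $\rho$ is the corank of the $w_i$ modulo $\ell$. Indeed, vectors which are independent modulo $\ell$ have no nonzero relation modulo $q$. By \eqref{eq:atom}, each $w_i$ lies modulo $\ell$ in the span of the previous ones with conditional probability at most $2\ell^{g+k}e^{-\HH+\delta D}\leqslant1/q$. Hence $\E\,q^\rho\leqslant2^g$.

By Markov's inequality and a union bound over $z$, the proportion of vectors which are not spread is at most $Q^D(2/D)^g\leqslant e^{-cD\log D}$. The reduction modulo $q$ of an element of $\mathcal E_{qQ}$ is regular modulo $q$. By \eqref{eq:reg}, the probability that some regular vector which is not spread is orthogonal to the rows modulo $q$ is at most
\[
q^Ne^{-cD\log D}\cdot2q^{-(N-t)}\leqslant2q_*^te^{-cD\log D}.
\]

\emph{Step 3: lifts of spread vectors.} Fix an integer representative of a spread vector $U_0$. Its lifts modulo $qQ$ are $U=U_0+qW$ with $W\in(\Z/Q)^N$. By \eqref{eq:chi},
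\[
\Delta_{qQ}(U)=q\sum_{a\in(\Z/Q)^\times}\E_\mu\Big[\1_{q\mid\ip{U_0}v}\,e_Q\big(a\ip{U_0}v/q+a\ip Wv\big)\Big].
\]
Take the $m$th power and average over a uniform $W$. With $w_1,\dots,w_m$ independent of law $\mu$, we get
\[
\E_W\,\Delta_{qQ}(U)^m\leqslant\sum_{a_1,\dots,a_m\in(\Z/Q)^\times}q^m\,
\P\Big(q\mid\ip{U_0}{w_i}\text{ for all }i,\ \sum_ia_iw_i^\circ\equiv0\bmod Q\Big).
\]
Here we kept only the inner part of the relation $\sum_ia_iw_i\equiv0$. It depends only on the inner coordinates modulo $Q$. Conditionally on these, the $m$ divisibility conditions have probability at most $(D/q)^m$, because $U_0$ is spread. By \eqref{eq:inner} and $m\leqslant CN/D$,
\[
\E_W\,\Delta_{qQ}(U)^m\leqslant2(QD)^m\ell^{-6N}\leqslant\ell^{-5N}.
\]
Since $m$ is even and $e^{\sigma Dm}\leqslant\ell^N$, at most a fraction $\ell^{-4N}$ of the lifts belong to $\mathcal E_{qQ}$. Each of these satisfies $R_{qQ}(U)\leqslant\ell R_{qQ/\ell}(U)\leqslant\ell\,2^{1/N}$. The lifts of all spread vectors therefore contribute at most
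\[
(qQ)^N\ell^{-4N}\cdot2\ell^N(qQ)^{-(N-t)}\leqslant2q_*^t\ell^{-3N}.
\]

We conclude by summing over the $O(D)$ moduli, since $q_*^t\leqslant e^{CD}$ and $N\geqslant cD^2$.
\end{proof}

We return to unconditioned rows.

\begin{prop}\label{prop:span}
For every fixed $A>0$ there is an integer $s$ such that, with probability at least $1-e^{-AD}$, at most $s$ of the rows $v_1,\dots,v_N$ are atypical and
\[
\mu\big(v\in\spn(v_1,\dots,v_{N-1})\big)\leqslant e^{-\HH+3\delta D}.
\]
\end{prop}

\begin{proof}
More than $s$ rows are atypical with probability at most $(Ne^{-c_0D})^s$, which is at most $e^{-2AD}$ for large $s$. Otherwise, condition on the set of typical indices. The typical rows are independent with law $\mu$, and we apply Proposition \ref{prop:equi}, with $2A$, to $N-s-1$ of them among the first $N-1$. There is always a primitive $U\in\Z_\ell^N$ orthogonal to $v_1,\dots,v_{N-1}$. On the event of that proposition it is regular modulo $q_*$, so the span has mass at most $R_{q_*}(U)/q_*\leqslant2/q_*\leqslant e^{-\HH+3\delta D}$.
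\end{proof}

The next two propositions concern critical models. In this case $\mu$ is the law of a sample for every $\delta$, and it is uniform on $T=e^{\HH}$ samples. A line contains the rows of a bounded number of samples, since each factor is determined by its direction and its first coordinate. Hence every possible direction of a row has probability between $1/T$ and $C/T$, and
\begin{equation}\label{eq:crit}
1/T\leqslant\kappa=P_1\leqslant C/T.
\end{equation}
Proposition \ref{prop:span} thus misses the answer by a factor $e^{3\delta D}$, which we now remove.

\begin{prop}\label{prop:rect}
In a critical model there is $c_1>0$ such that
\[
\P(v_1,\dots,v_{N-1}\text{ contain a circuit of size at least }3)\leqslant e^{-c_1D}/T.
\]
\end{prop}

\begin{proof}
Fix one admissible $\delta$, so that $q_*\geqslant T^{2/3}$. Take $\sigma$ from Proposition \ref{prop:equi}, and fix an integer $s$ with $e^{-\sigma Ds}\leqslant1/q_*$.

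A circuit of size at least $3$ has a primitive relation with coefficients in $\Z_\ell$. By Proposition \ref{prop:adic}(iii), its rows are nonzero and pairwise nonproportional modulo $\ell$. If fewer than $s$ coefficients are units, there is therefore a circuit modulo $\ell$ of size between $3$ and $s$. By Proposition \ref{prop:short} over $\F_\ell$, this has probability at most $CN^se^{-cD}/T$.

Otherwise, at the cost of a factor $N^s$, we may assume that the first $s$ coefficients are units. Let $Z$ be the number of $a\in(\Z/q_*)^{N-1}$ such that $a_1,\dots,a_s$ are units and $\sum_ia_iv_i\equiv0\bmod q_*$. Multiplying by units shows that $Z\geqslant q_*/2$ whenever $Z>0$. By Fourier inversion,
\begin{equation}\label{eq:Z}
Z=q_*^{-N}\sum_{U\in(\Z/q_*)^N}\ \prod_{i=1}^s\chi_{q_*}(\ip U{v_i})\prod_{i=s+1}^{N-1}q_*\1_{q_*\mid\ip U{v_i}}.
\end{equation}
The term $U=0$ is at most $1/q_*$. Every other $U$ is uniquely of the form $(q_*/q)U'$, with $\ell\leqslant q\leqslant q_*$ and $U'$ primitive modulo $q$. For such $U$,
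\[
\E\,\chi_{q_*}(\ip Uv)=\frac{q_*}q\Delta_q(U'),\qquad\E\,q_*\1_{q_*\mid\ip Uv}=\frac{q_*}qR_q(U').
\]

Let $\mathcal G$ be the event of Proposition \ref{prop:equi} for $v_{s+1},\dots,v_{N-1}$, with $e^{-AD}\leqslant T^{-2}$. On $\mathcal G$, only regular $U'$ contribute to \eqref{eq:Z}. As $\mathcal G$ does not involve $v_1,\dots,v_s$, we can average over these rows first. We then take absolute values, drop $\1_{\mathcal G}$, and average over the other rows using \eqref{eq:reg}. This gives
\[
\E[Z\1_{\mathcal G}]\leqslant\frac1{q_*}+q_*^{-N}\sum_{\ell\leqslant q\leqslant q_*}q^N\Big(\frac{q_*}q\Big)^{N-1}2e^{-\sigma Ds}\leqslant\frac C{q_*}.
\]
Hence $\P(Z>0)\leqslant Cq_*^{-2}+T^{-2}\leqslant CT^{-4/3}$. Since $T\geqslant e^{cD}$, the factor $N^s$ is harmless.
\end{proof}

It remains to consider a circuit which uses all $N$ rows. The Szemer\'edi--Trotter theorem \cite{ST} states that, for a set of at most $T$ points in the real plane and $t\geqslant2$, at most $C(T^2/t^3+T/t)$ lines contain $t$ or more of the points. Summing over dyadic $t$, the number of ordered triples of distinct collinear points, on lines containing at most $K$ points, is at most
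\begin{equation}\label{eq:ST}
C(T^2\log K+TK^2).
\end{equation}
The same holds in the real projective plane, since a finite set lies in an affine chart.

\begin{prop}\label{prop:square}
In a critical model, $\P(v_1,\dots,v_N\text{ form a circuit})=o(D)/T$.
\end{prop}

\begin{proof}
A field embedding preserves ranks, so Propositions \ref{prop:span} and \ref{prop:rect} also hold for the real model, in which we now work. Fix an admissible $\delta<c_1/3$ and put $K=e^{3\delta D}$, so that $K^2\leqslant T$. The constants $C$ in this proof do not depend on $\delta$. Let $\Omega$ be the set of possible directions of a row. Outside an event of probability $T^{-2}$, the span of $v_1,\dots,v_{N-1}$ has mass at most $K/T$, and hence contains at most $K$ elements of $\Omega$.

We restrict to the event that $v_1,\dots,v_{N-3}$ are independent, and call their span $E$. The quotient by $E$ maps the elements of $\Omega$ outside $E$ to a real projective plane. Call such an element \emph{multiple} if another one has the same image, and \emph{simple} otherwise. If all $N$ rows form a circuit, the last three have distinct collinear images.

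Suppose that $v_{N-2}$ is multiple. With conditional probability at least $1/T$, the row $v_{N-1}$ has a different direction and the same image. In that case $v_1,\dots,v_{N-1}$ contain a circuit of size at least $3$. By Proposition \ref{prop:rect}, $v_{N-2}$ is therefore multiple with probability at most $e^{-c_1D}$. In a circuit, $v_N$ lies in the span of the previous rows. By symmetry, circuits in which one of the last three rows is multiple have probability at most
\[
3\big(e^{-c_1D}K/T+T^{-2}\big)\leqslant C/T.
\]

The simple elements map injectively to a set of at most $T$ points, each of probability at most $C/T$. By \eqref{eq:ST}, circuits in which the last three rows are simple have probability at most
\[
CT^{-3}(T^2\log K+TK^2)+T^{-2}\leqslant C(\delta D+1)/T.
\]
As $\delta$ can be taken arbitrarily small, the proposition follows.
\end{proof}

We now have all the estimates needed for the two theorems.

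\begin{proof}[Proof of Theorem \ref{thm2}]
We may increase the $h_j$ so that they are positive. Apply Proposition \ref{prop:adic}, and choose $\delta$ with $\HH-4\delta D\geqslant\sum_jh_jd_j$. Take $s$ from Proposition \ref{prop:span}, with $e^{-AD}\leqslant e^{-\HH}$. If at most $s$ rows are atypical, a circuit of size greater than $s$ contains a typical row, which lies in the span of the $N-1$ others. The probability of such a circuit is thus at most
\[
e^{-AD}+N\big(e^{-\HH+3\delta D}+e^{-AD}\big)\leqslant e^{-\HH+4\delta D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We first compute $\P(\df M\geqslant1)$. This is the probability of the union of the events that $v_i=0$ and the events that $v_i,v_{i'}$ are nonzero and proportional. Given one of them, any other is either impossible or forces a further row into a prescribed line, which has probability at most $e^{-cD}$. By Bonferroni's inequality,
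\begin{equation}\label{eq:bonf}
\P(\df M\geqslant1)=\big(1+O(N^2e^{-cD})\big)\left(n\zeta+\binom n2\kappa\right).
\end{equation}
So \eqref{eq:sing} follows from \eqref{eq:main}.

The first inequality in \eqref{eq:main} is clear. For the second, we bound the probability of the event $\mathcal B=\{\dim\ker M\geqslant r>\df M\}$. On $\mathcal B$, deleting rows one at a time produces a subfamily $B$ with $\cork B=r>\df B$. We use the following observation. If $B_0\subset B$ has corank $r-t$, then some $t$ rows of $B\setminus B_0$ lie in the span of the remaining rows of $B$. To see this, extend a basis chosen from $B_0$ to a basis chosen from $B$. By \eqref{eq:Pr}, we can fix $A$ with $e^{-AD}\leqslant e^{-D}P_r$.

\emph{Noncritical models.} By Jensen's inequality, $H(\xi_j)\geqslant-\log b_{j,1}$, with equality only if $\xi_j$ is uniform on a finite set. If one inequality is strict, we use $P_1\geqslant\beta_1$. Otherwise some $\xi_j$ is uniform on a set containing $0$, and we use $P_1\geqslant\zeta\geqslant e^{-d_jH(\xi_j)}$ together with $k\geqslant2$. In both cases we can choose the $h_j$ in Proposition \ref{prop:adic}, and then $\delta$, so that
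\[
e^{-\HH+3\delta D}\leqslant e^{-cD}P_1.
\]
Take $s$ from Proposition \ref{prop:span}, and let $B_0$ consist of the atypical rows of $B$. Outside an event of probability $e^{-AD}$ we have $|B_0|\leqslant s$. Write $\cork B_0=r-t$.

If $t=0$, then $\cork B_0=r>\df B_0$. By Proposition \ref{prop:short}, this has probability at most $CN^se^{-cD}P_r$. If $t\geqslant1$, then $t$ typical rows lie in the span of the $N-t$ others. Fix their indices and those of $B_0$, and condition on the $N-t$ other rows. By Propositions \ref{prop:short} and \ref{prop:span} and by \eqref{eq:Pr}, the probability is at most
\[
D^CP_{r-t}\big(e^{-cD}P_1\big)^t+e^{-AD}\leqslant\big(D^Ce^{-cD}+e^{-D}\big)P_r.
\]
There are at most $CN^{s+r}$ choices of indices. After decreasing $c$, we get $\P(\mathcal B)\leqslant e^{-cD}P_r$, and \eqref{eq:main} follows from \eqref{eq:Pr}.

\emph{Critical models.} Let $B_0\subset B$ be a circuit of size at least $3$, so that $t=r-1$. Suppose first that $r\geqslant2$. Fix the $r-1$ rows given by the observation. The other rows number at most $N-1$ and contain $B_0$. Propositions \ref{prop:rect} and \ref{prop:span} give
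\[
\P(\mathcal B)\leqslant N^{r-1}\left(\frac{e^{-c_1D}}T\Big(\frac{e^{3\delta D}}T\Big)^{r-1}+e^{-AD}\right).
\]
The constant $c_1$ does not depend on $\delta$, and $T^{-r}\leqslant P_r$ by \eqref{eq:crit} and \eqref{eq:Pr}. For small $\delta$ we obtain $\P(\mathcal B)\leqslant e^{-cD}P_r$. If $r=1$ and $n<N$, the same bound follows directly from Proposition \ref{prop:rect}.

Finally, let $r=1$ and $n=N$. The circuit $B_0$ either misses a row or uses all of them. By Propositions \ref{prop:rect} and \ref{prop:square},
\[
\P(\mathcal B)\leqslant\frac{Ne^{-c_1D}+o(D)}T=\frac{o(D)}T.
\]
On the other hand, $\P(\df M\geqslant1)\geqslant cN^2/T$ by \eqref{eq:bonf} and \eqref{eq:crit}. This gives \eqref{eq:main} with $\varepsilon_D=o(D/N^2)$.
\end{proof}

\begin{thebibliography}{AHH12}\small

\bibitem[AB25]{AB} S. Abou Assaly and L. Benigni, Eigenvalue distribution of the Hadamard product of sample covariance matrices in a quadratic regime, arXiv:2502.12374 (2025).

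\bibitem[AHH12]{AHH} A. Ambainis, A. W. Harrow and M. B. Hastings, Random tensor theory: extending random matrix theory to mixtures of random product states, \emph{Comm. Math. Phys.} 310 (2012).

\bibitem[AD+18]{ADM} N. Anari, C. Daskalakis, W. Maass, C. Papadimitriou, A. Saberi and S. Vempala, Smoothed analysis of discrete tensor decomposition and assemblies of neurons, \emph{NeurIPS} (2018).

\bibitem[BV19]{BV} P. Baldi and R. Vershynin, Polynomial threshold functions, hyperplane arrangements, and random tensors, \emph{SIAM J. Math. Data Sci.} 1 (2019).

\bibitem[BHL12]{BHL} I. Ben-Eliezer, R. Hod and S. Lovett, Random low-degree polynomials are hard to approximate, \emph{Comput. Complexity} 21 (2012).

\bibitem[BZ26]{BZ} L. Benigni and Z. Zaklani, Hadamard product of independent random sample covariance matrices with correlation structure, arXiv:2601.08041 (2026).

\bibitem[BVW10]{BVW} J. Bourgain, V. Vu and P. M. Wood, On the singularity probability of discrete random matrices, \emph{J. Funct. Anal.} 258 (2010).

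\bibitem[Cas76]{Cas} J. W. S. Cassels, An embedding theorem for fields, \emph{Bull. Austral. Math. Soc.} 14 (1976).

\bibitem[Fin92]{Fin} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} 20 (1992).

\bibitem[HSW26]{HSW} X. Hu, Z. Song and X. Wu, Sharp singularity asymptotics for discrete random matrices, arXiv:2609.39463 (2026).

\bibitem[Irm20]{Irm} A. A. Irmatov, Singularity of $\{\pm1\}$-matrices and asymptotics of the number of threshold functions, arXiv:2004.03400 (2020).

\bibitem[JSS21]{JSS} V. Jain, A. Sah and M. Sawhney, Singularity of discrete random matrices, \emph{Geom. Funct. Anal.} 31 (2021).

\bibitem[JSS22]{JSS2} V. Jain, A. Sah and M. Sawhney, Rank deficiency of random matrices, \emph{Electron. Commun. Probab.} 27 (2022).

\bibitem[KKS95]{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi, On the probability that a random $\pm1$-matrix is singular, \emph{J. Amer. Math. Soc.} 8 (1995).

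\bibitem[Kom67]{Kom} J. Koml\'os, On the determinant of $(0,1)$ matrices, \emph{Studia Sci. Math. Hungar.} 2 (1967).

\bibitem[Luh26]{Luh} K. Luh, Linear independence of random Boolean tensor powers at the dimension threshold, arXiv:2609.23858 (2026).

\bibitem[MZ22]{MZ} A. Montanari and Y. Zhong, The interpolation phase transition in neural networks: memorization and generalization under lazy training, \emph{Ann. Statist.} 50 (2022).

\bibitem[NW22]{NW} H. H. Nguyen and M. M. Wood, Random integral matrices: universality of surjectivity and the cokernel, \emph{Invent. Math.} 228 (2022).

\bibitem[Odl88]{Odl} A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, \emph{J. Combin. Theory Ser. A} 47 (1988).

\bibitem[Ran15]{Ran} H. Randriambololona, Linear independence of rank 1 matrices and the dimension of $*$-products of codes, arXiv:1501.05978 (2015).

\bibitem[Rud12]{Rud} M. Rudelson, Row products of random matrices, \emph{Adv. Math.} 231 (2012).

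\bibitem[ST83]{ST} E. Szemer\'edi and W. T. Trotter, Extremal problems in discrete geometry, \emph{Combinatorica} 3 (1983).

\bibitem[TV07]{TV} T. Tao and V. Vu, On the singularity probability of random Bernoulli matrices, \emph{J. Amer. Math. Soc.} 20 (2007).

\bibitem[Tik20]{Tik} K. Tikhomirov, Singularity of random Bernoulli matrices, \emph{Ann. of Math.} 191 (2020).

\bibitem[Ver20]{Ver} R. Vershynin, Concentration inequalities for random tensors, \emph{Bernoulli} 26 (2020).

\end{thebibliography}
\end{document}
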